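# Stability of Equilibrium in the Code Length Game

Claude

*Autonomous unpublished manuscript*

**Abstract:** Harremoës and Topsøe showed that a model of finite maximal entropy on a countable alphabet is in equilibrium for the *Code Length Game* precisely when mixing cannot raise that entropy. Their proof mixes only two distributions at a time. We determine how far this criterion can be made quantitative: if mixing two members gains at most $g$, how large can the gap between minimum risk and maximum entropy be?

For mixtures with a bounded number of components we find the best possible inequality. For models of finite minimum risk we fix the distribution $P^*$ which matches the optimal code and assume that it has infinite support. There are three regimes as $g\to0$. If $\sum\sqrt{p_i}<\infty$, the largest gap has order $\sqrt g$. If this sum diverges and $P^*$ is not hyperbolic, the largest gap is asymptotic to an explicit sum over the letters. If $P^*$ is hyperbolic, the gap can be arbitrarily large for every $g>0$. Thus the criterion is stable exactly for those $P^*$ which do not admit entropy loss. The method also gives a procedure for maximizing entropy by mixing, with a rate which, for non-hyperbolic $P^*$, is controlled by $P^*$ and not by the size of the alphabet.

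**Keywords:** Maximum Entropy, Minimum Risk, Code Length Game, duality gap, entropy of mixtures, hyperbolic distributions, Zipf's law.

## 1 Equilibrium and mixing – overview and a generic example

In the Code Length Game, Nature selects a distribution from a model $\mathcal P$, an observer selects a code, and the observer pays the average code length. Nature can secure the maximum entropy $H_{\max}(\mathcal P)$. The observer can keep the cost down to the minimum risk $R_{\min}(\mathcal P)$. The game goes back to Topsøe [11], and the geometry behind it to Csiszár [2].

Harremoës and Topsøe [5, Theorem 6.1] prove that, when $H_{\max}(\mathcal P)<\infty$, the two values agree if and only if passing to the convex hull leaves $H_{\max}$ unchanged. Their proof of sufficiency uses only mixtures of two members. So if the *gap* $R_{\min}-H_{\max}$ is positive, some pair of members reveals it. We ask how clearly it must be revealed.

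Here is the example to keep in mind. Take $k\ge3$ disjoint blocks of $N$ letters each. Let $U_j$ be uniform on the $j$'th block and let $U$ be the average of the $U_j$. Fix $0\le\delta\le\log k$, take one further letter $0$, and put
$$
\mathcal P_N=\{A,U_1,\dots,U_k\},\qquad A=(1-\varepsilon)U+\varepsilon 1_0,\qquad \varepsilon=\frac{\delta}{\log(kN)}, \tag{1.1}
$$
where $1_i$ denotes the point mass at $i$. For large $N$ the gap is close to $\delta$. To collect it, Nature must use all the $U_j$ together. For small $\delta$, a mixture of two members gains only about $\delta^2/(2(k-1))$. In Section 3 we show that no model with mixtures of $k$ components hides its gap better.

On an infinite alphabet there is no bound on $k$, and another parameter must take its place. We use the distribution $P^*$ which matches the minimum risk code. Assume that it has infinite support, and let $\Delta(P^*,g)$ be the supremum of the gaps of models with this $P^*$ in which mixing two members gains at most $g$. Our main result, Theorem 5.1, states that as $g\to0$,
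$$
\Delta(P^*,g)\ \sim\ \sum_i\ \min_{x>0}\Big(\frac gx+p_i\log\frac{x}{1-e^{-x}}\Big), \tag{1.2}
$$
provided that $\sum\sqrt{p_i}=\infty$ and $\sum p_i^\beta<\infty$ for some $\beta<1$. If $\sum\sqrt{p_i}<\infty$, then $\Delta$ has order $\sqrt g$. The remaining distributions are the *hyperbolic* ones, which in [5] are responsible for entropy loss. For these, $\Delta(P^*,g)=\infty$ for every $g>0$, although $\Delta(P^*,0)=0$.

Known estimates for the entropy of a mixture, cf. Melbourne et al. [10], typically compare it with the average entropy of the components. Our comparison is with the best smaller mixture. It is related to greedy approximation, cf. Li and Barron [9] and Lardy, Grünwald and Harremoës [8], where, however, the mixture stands in the second argument of the divergence.

Section 4 contains the upper bound behind (1.2), and Section 5 the models which attain it. Section 6 turns the upper bound into a procedure, and Section 7 treats power laws. Facts about the summand in (1.2) are collected in an appendix.

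## 2 Information theoretical preliminaries

The alphabet is countable and logarithms are natural. A *code* is a function $\kappa$ on the alphabet with $\sum e^{-\kappa_i}\le1$. It is *adapted* to $P$, and $P$ *matches* it, if $\kappa_i=-\log p_i$. We write $\langle f,P\rangle=\sum f_ip_i$ and
$$
\eta(x)=-x\log x,\qquad d(a,r)=a\log\frac ar-a+r\ \ge0 .
$$
For probability distributions, $H(P)=\sum\eta(p_i)$ and $D(Q\|P)=\sum d(q_i,p_i)$. Every code satisfies $H(Q)\le\langle\kappa,Q\rangle$. If $\kappa$ is adapted to $P$, we have the *linking identity*
$$
\langle\kappa,Q\rangle=H(Q)+D(Q\|P). \tag{2.3}
$$
For a measure $\mu$ of total mass $m>0$,
$$
\sum\eta(\mu_i)=mH(\mu/m)+\eta(m). \tag{2.4}
$$

A *model* $\mathcal P$ is a non-empty set of probability distributions. We put
$$
H_{\max}=\sup_{P\in\mathcal P}H(P),\qquad R(\kappa|\mathcal P)=\sup_{P\in\mathcal P}\langle\kappa,P\rangle,\qquad R_{\min}=\inf_\kappa R(\kappa|\mathcal P),
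$$
and assume throughout that $H_{\max}<\infty$. Let $H_k$ be the supremum of the entropies of mixtures of at most $k$ members. The *gains* and the *gap* are
$$
g_k=H_k-H_{\max},\qquad \Gamma=R_{\min}-H_{\max}.
$$

We use the following results from [5, (5.25), Theorems 6.1 and 6.2].

- The risk of a code is the same over $\mathcal P$ and over its convex hull closed in total variation, $\overline{\mathrm{co}}\,\mathcal P$.
- We have $R_{\min}(\mathcal P)=H_{\max}(\mathrm{co}\,\mathcal P)$. Hence $\Gamma=\sup_k g_k$.
- If $R_{\min}<\infty$, there is a unique code of minimum risk, and it is adapted to a probability distribution $P^*$. Moreover, $D(Q_n\|P^*)\to0$ whenever $Q_n\in\mathrm{co}\,\mathcal P$ and $H(Q_n)\to R_{\min}$.

We call $P^*$ the *centre* of $\mathcal P$. In the terminology of [5] it is the $H_{\max}$-attractor of $\mathrm{co}\,\mathcal P$. It lies in $\overline{\mathrm{co}}\,\mathcal P$ and satisfies $H(P^*)\le R_{\min}$. The difference $R_{\min}-H(P^*)$ is the *entropy loss*.

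**Lemma 2.1.** *Let $\kappa$ be adapted to a distribution $P^*$ of finite entropy. If $P^*\in\overline{\mathrm{co}}\,\mathcal P$ and $R(\kappa|\mathcal P)\le H(P^*)$, then $R_{\min}=H(P^*)$ and $P^*$ is the centre.*

*Proof.* Any code $\kappa'$ satisfies $R(\kappa'|\mathcal P)\ge\langle\kappa',P^*\rangle\ge H(P^*)$. So $\kappa$ has minimum risk. □

Put $\gamma(P)=\inf\{\beta>0\mid\sum p_i^\beta<\infty\}$. If the support is infinite and $p_1\ge p_2\ge\cdots$, then by [5, Lemma A.1],
$$
\gamma(P)=\limsup_{i\to\infty}\frac{\log i}{-\log p_i}. \tag{2.5}
$$
The distribution is *hyperbolic* if $\gamma(P)=1$. The next lemma is one half of [5, Theorem 8.4].

**Lemma 2.2.** *If the centre $P^*$ is not hyperbolic, then $R_{\min}=H(P^*)$.*

*Proof.* Let $\kappa$ be adapted to $P^*$, let $\gamma(P^*)<\beta<1$ and put $Z=\sum p_i^\beta$. Then $\beta\kappa+\log Z$ is a code. With $Q_n$ as above, (2.3) gives
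$$
H(Q_n)\le\beta\big(H(Q_n)+D(Q_n\|P^*)\big)+\log Z .
$$
Hence $R_{\min}\le(\log Z)/(1-\beta)$. The right hand side is the Rényi entropy $H_\beta(P^*)$, which tends to $H(P^*)$ as $\beta\uparrow1$. □

## 3 Finite mixtures

For $\rho>1$ and $\delta\ge0$ define
$$
\psi_\rho(\delta)=\log\Big(\frac1\rho\,e^{\delta}+\Big(1-\frac1\rho\Big)e^{-\delta/(\rho-1)}\Big).
$$
This is the logarithmic moment generating function of a centred two-valued variable, familiar from Bennett [1]. It is strictly increasing, and $\psi_\rho(\delta)\sim\delta^2/(2(\rho-1))$ as $\delta\to0$. The proof below averages over subsets in the manner of Han's inequalities [4].

**Theorem 3.1 (comparison of gains).** *Let $2\le m\le k$ and $\rho=k/(m-1)$. Every model with $H_{\max}<\infty$ satisfies $g_k\le\log k$ and*
$$
g_m\ \ge\ \max\Big\{\psi_\rho(g_k),\ g_k-\log\frac km\Big\}. \tag{3.6}
$$
*The bound is best possible for every value $\delta\in[0,\log k]$ of $g_k$. Indeed, for the models (1.1), with any $k\ge2$, both $g_k$ and $\Gamma$ tend to $\delta$, and $g_m$ tends to $\max\{\psi_\rho(\delta),\delta-\log(k/m)\}$, as $N\to\infty$.*

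*Proof.* Let $Q=\sum_1^k\alpha_jP_j$ be a mixture of members. Let $S$ be a uniformly chosen subset of $\{1,\dots,k\}$ with $l$ elements. Put $Q_S=\sum_{j\in S}\alpha_jP_j$ and $\alpha_S=\sum_{j\in S}\alpha_j$. For each letter, $Q_S(i)$ lies in $[0,q_i]$ and has mean $(l/k)q_i$. By concavity of $\eta$, for all $a,s\ge0$,
$$
\mathbb E\,\eta\big(a+sQ_S(i)\big)\ \ge\ \Big(1-\frac lk\Big)\eta(a)+\frac lk\,\eta(a+sq_i). \tag{3.7}
$$

First take $a=0$ and $s=1$, and sum over $i$. By (2.4) and Jensen's inequality,
$$
\frac lkH(Q)\le\mathbb E\big(\alpha_SH_l+\eta(\alpha_S)\big)\le\frac lkH_l+\eta\Big(\frac lk\Big).
$$
Thus $H_k\le H_l+\log(k/l)$. The cases $l=1$ and $l=m$ give $g_k\le\log k$ and the second bound in (3.6).

Next let $A\in\mathcal P$ with $\delta=H(Q)-H(A)\ge0$. Take $l=m-1$ and $a=a_i$ in (3.7), and sum over $i$. The left hand side is at most $(1+s/\rho)H_m+\eta(1+s/\rho)$. By (2.4) and concavity of entropy,
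$$
\sum\eta(a_i+sq_i)\ge H(A)+sH(Q)+\eta(1+s).
$$
Inserting this and multiplying by $\rho$, we obtain
$$
(\rho+s)\big(H_m-H(A)\big)\ \ge\ s\delta-(1+s)\log(1+s)+(\rho+s)\log(1+s/\rho).
$$
Choose $s$ with $\log(1+s)=\delta\rho/(\rho-1)$. The first two terms on the right then add up to $-\delta(\rho+s)/(\rho-1)$, so
$$
H_m-H(A)\ge\log(1+s/\rho)-\frac{\delta}{\rho-1}=\psi_\rho(\delta).
$$
If $g_k>0$, let $H(A)\to H_{\max}$ and $H(Q)\to H_k$. If $g_k=0$ there is nothing to prove. This establishes (3.6).

Now consider (1.1). For a mixture $M=tA+\sum t_jU_j$ put $\pi_j=t_j+t/k$, and let $u$ be uniform on $\{1,\dots,k\}$. Uniformly in the weights,
$$
H(M)=\log N-t\delta+H(\pi)+o(1),
$$
and therefore
$$
H(M)-H(A)=(1-t)\delta-D(\pi\|u)+o(1). \tag{3.8}
$$
As $\delta\le\log k$, this shows that $H_{\max}=H(A)+o(1)$. It also shows that $g_k$ and $\Gamma$ tend to $\delta$.

A mixture of $m$ of the $U_j$ has $D(\pi\|u)\ge\log(k/m)$. For a mixture of $A$ and the $U_j$ with $j\in S$, where $|S|=m-1$, we have $1-t=\langle f,\pi\rangle$. Here $f=1$ on $S$ and $f=-1/(\rho-1)$ off $S$. By Jensen's inequality,
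$$
\delta\langle f,\pi\rangle-D(\pi\|u)\le\log\langle e^{\delta f},u\rangle=\psi_\rho(\delta).
$$
So $\limsup g_m$ is at most the stated value, and (3.6) supplies the opposite inequality. □

In particular, $g_2=0$ forces $\Gamma=0$, which recovers the criterion of [5].

**Corollary 3.2.** *If the model has at most $k$ members, or the alphabet has at most $k$ letters, where $k\ge2$, then $g_2\ge\psi_k(\Gamma)$.*

*Proof.* In both cases $\Gamma=g_k$, in the second by Carathéodory's theorem. □

## 4 Test functions and a bound on the gap

To decide whether mixing $P$ into $A$ raises the entropy, one compares $\langle-\log a,P\rangle$ with $H(A)$. This comparison says little about the size of the gain, since $-\log a_i$ is unbounded. We shall instead raise each $a_i$ by an amount which costs the same divergence at every letter.

For $a\ge0$ and $G>0$, let $r(a,G)$ be the unique $r>a$ with $d(a,r)=G$. For $r>a$ we have $(r-a)^2/(2r)\le d(a,r)\le r-a$, and hence
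$$
G\le r(a,G)-a\le2G+\sqrt{2Ga}. \tag{4.9}
$$
The *test function* of a distribution $A$ at level $G$ is
$$
\tau_i=-\log r_i,\qquad r_i=r(a_i,G).
$$
It is bounded, by (4.9).

**Lemma 4.1.** *Let $A$ and $P$ have finite entropy and assume that $\langle\tau,P\rangle>H(A)$. Put*
$$
t=\min_{i:\,p_i>0}\frac{r_i-a_i}{p_i},\qquad B=\frac{A+tP}{1+t}. \tag{4.10}
$$
*Then $H(B)>H(A)+\log(1+G)$.*

*Proof.* The minimum is attained because $r_i-a_i\ge G$. The identity $\eta(x)+x=-x\log r+r-d(x,r)$ gives
$$
\eta(a_i+tp_i)-\eta(a_i)+tp_i=tp_i\tau_i+\big[d(a_i,r_i)-d(a_i+tp_i,r_i)\big].
$$
Since $a_i+tp_i\le r_i$ and $d(\cdot,r_i)$ decreases on $[0,r_i]$, every bracket is non-negative. At a letter where the minimum is attained, the bracket equals $G$. Sum over $i$ and use (2.4). With $g=H(B)-H(A)$ we find
$$
(1+t)g-(1+t)\log(1+t)+t>G .
$$
The left hand side equals $e^g-1-d(1+t,e^g)$. Hence $e^g>1+G$. □

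When no member passes the test, we get an upper bound on entropy. Define
$$
\lambda(x)=\log\frac{x}{1-e^{-x}},\qquad w(q,G)=\inf_{x>0}\Big(\frac Gx+q\lambda(x)\Big),\qquad W(Q,G)=\sum_iw(q_i,G).
$$

**Lemma 4.2.** *Let $H(A)<\infty$ and assume that $\langle\tau,P\rangle\le H(A)$ for all $P\in\mathcal P$. Then*
$$
H(Q)\le H(A)+W(Q,G)
$$
*for every $Q\in\overline{\mathrm{co}}\,\mathcal P$ of finite entropy.*

*Proof.* As $\tau$ is bounded, $\langle\tau,Q\rangle\le H(A)$. Since $\sum q_i=\sum a_i$,
$$
H(Q)-H(A)\le\sum q_i\log\frac{r_i}{q_i}=\sum\Big(q_i\log\frac{r_i}{q_i}+q_i-a_i\Big).
$$
By Lemma A.1 (i), the $i$'th term is at most $w(q_i,G)$. □

**Theorem 4.3 (bound on the gap).** *A model with $R_{\min}<\infty$ and centre $P^*$ satisfies*
$$
\Gamma\ \le\ W\big(P^*,e^{g_2}-1\big)+\big(R_{\min}-H(P^*)\big). \tag{4.11}
$$
*If $P^*$ is not hyperbolic, the last term vanishes.*

*Proof.* Let $G>e^{g_2}-1$ and choose $A\in\mathcal P$ with $H_2\le H(A)+\log(1+G)$. By Lemma 4.1, no member has $\langle\tau,P\rangle>H(A)$. Lemma 4.2 then gives $H(P^*)\le H_{\max}+W(P^*,G)$. Let $G$ decrease to $e^{g_2}-1$ and use Lemma A.1 (iv). The final assertion is Lemma 2.2. □

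## 5 Models which hide their gap

In this section $P^*$ is a fixed distribution with finite entropy $h$ and infinite support. We number the support so that $p_1\ge p_2\ge\cdots$, and $\kappa$ denotes the adapted code. The *modulus of stability* at $P^*$ is
$$
\Delta(P^*,g)=\sup\{\Gamma(\mathcal P)\mid \mathcal P\text{ has centre }P^*\text{ and }g_2(\mathcal P)\le g\}.
$$

**Theorem 5.1 (the modulus of stability).** *Let $P^*$ have finite entropy and infinite support.*

*(i) If $\sum\sqrt{p_i}<\infty$, there are positive constants $c,C$, depending on $P^*$, such that $c\sqrt g\le\Delta(P^*,g)\le C\sqrt g$ for all small $g$.*

*(ii) If $\sum\sqrt{p_i}=\infty$ and $P^*$ is not hyperbolic, then $\Delta(P^*,g)/W(P^*,g)\to1$ as $g\to0$.*

*(iii) If $P^*$ is hyperbolic, then $\Delta(P^*,g)=\infty$ for every $g>0$.*

*Proof.* In cases (i) and (ii), Theorem 4.3 and Lemma A.1 (iv) give
$$
\Delta(P^*,g)\le W(P^*,e^g-1)\le\frac{e^g-1}{g}\,W(P^*,g).
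$$
Also, $W(P^*,g)\le\sqrt{2g}\sum\sqrt{p_i}$ by Lemma A.1 (ii). This proves the upper bounds.

For the lower bounds, fix four distinct letters $u,u',v,v'$ of the support with $\kappa_u\ne\kappa_{u'}$ and $\kappa_v\ne\kappa_{v'}$. For given $\xi,\zeta$ there is a unique change of the masses at $u,u'$ which adds $\xi$ to the total mass and $\zeta$ to the average code length. This change is linear in $(\xi,\zeta)$, and we call it an *adjustment*. Choose $c_0>0$ such that adjustments with $|\xi|,|\zeta|\le c_0$ keep $p_u$ and $p_{u'}$ positive. Adjustments at $v,v'$ are defined in the same way.

**Proof of (i).** The signed measures $\nu$ on the four letters with total mass $0$ and $\sum\kappa_i\nu_i=0$ form a plane. Choose independent $\nu_1,\nu_2$ in this plane and put $\nu_3=-\nu_1-\nu_2$. Take them so small that the $P^j=P^*+\nu_j$ are distributions. No mixture of two of the $P^j$ equals $P^*$. By (2.3), Pinsker's inequality and compactness, all such mixtures have entropy at most $h-c_1$ for some $c_1>0$.

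For small $\delta>0$, let $A$ be obtained from $P^*$ by the adjustment at $v,v'$ with $\xi=0$ and $\zeta=-\delta$. Then $H(A)=h-\delta-D(A\|P^*)$, where $D(A\|P^*)=O(\delta^2)$. For $M=(1-t)A+tP^j$, Pinsker's inequality gives $D(M\|P^*)\ge c_2t^2-O(\delta^2)$ with $c_2>0$. Hence
$$
H(M)\le h-(1-t)\delta-c_2t^2+O(\delta^2)\le H(A)+O(\delta^2).
$$
By Lemma 2.1, the model $\{A,P^1,P^2,P^3\}$ has centre $P^*$ and $R_{\min}=h$. For small $\delta$ it has $H_{\max}=H(A)$, so $\Gamma\ge\delta$ and $g_2=O(\delta^2)$. Thus $\Delta(P^*,g)\ge c\sqrt g$. This argument did not use the hypothesis of (i).

**Proof of (ii).** Fix $0<\varepsilon<1/3$ and let $G\to0$. Write $w_i=w(p_i,G)$ and $W=\sum w_i$. Then $W\to0$. By Fatou's lemma and the lower bound in Lemma A.1 (ii), $\sqrt G=o(W)$.

Lemma A.1 (iii) provides numbers $\lambda_i>0$ and $a_i<p_i<r_i=p_ie^{\lambda_i}$ such that, with $y_i=p_i-a_i$,
$$
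d(a_i,r_i)=G,\qquad w_i=y_i+p_i\lambda_i,\qquad y_i\le p_i\lambda_i . \tag{5.12}
$$

*Choice of letters.* Fix $i_0$, larger than $u,u',v,v'$, such that $\kappa_{i_0}\ge1$ and $\sum_{i\ge i_0}p_i\kappa_i\le\varepsilon c_0$. Call $i$ *admissible* if $i\ge i_0$ and $W\kappa_i\le c_0\lambda_i$.

A letter $i\ge i_0$ which is not admissible has $w_i\le2p_i\lambda_i\le2Wp_i\kappa_i/c_0$. These letters contribute at most $2\varepsilon W$ to $W$. The letters $i<i_0$ contribute $O(\sqrt G)=o(W)$. So for small $G$ there is a finite set $J$ of admissible letters with
$$
W_J:=\sum_{i\in J}w_i\ge(1-3\varepsilon)W .
$$
Put $\Lambda=\sum_Jp_i\lambda_i$ and $Y=\sum_Jy_i$. By (5.12), $W_J=\Lambda+Y$ and $Y\le W_J/2$.

*The members $P^i$.* For $i\in J$, start from $P^*$, remove all mass from $J$, and place the mass $m_i=\Lambda/\lambda_i$ at $i$. Then adjust at $u,u'$ so that the total mass is $1$ and the average code length is $h$. Call the result $P^i$. It is a distribution, since
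$$
m_i\le m_i\kappa_i\le c_0\qquad\text{and}\qquad\sum_Jp_j\le\sum_Jp_j\kappa_j\le c_0 .
$$
The mixture of the $P^i$ with weights $p_i\lambda_i/\Lambda$ agrees with $P^*$ outside $\{u,u'\}$. It has the same total mass and average code length as $P^*$, so it equals $P^*$.

*The member $A$.* Put $D_J=\sum_Jd(a_i,p_i)$. Since $a_i<p_i$, we have $0\le D_J\le Y$. Start from $P^*$, lower the mass at each $i\in J$ to $a_i$, and adjust at $v,v'$ so that the result $A$ has total mass $1$ and
$$
\langle\kappa,A\rangle=h-(1-\varepsilon)W_J+D_J\ \le\ h .
$$
This adjustment has $\xi=Y$ and $\zeta=\sum_Jy_i\kappa_i+O(W)$. As $P^*$ is not hyperbolic, $\sum p_i\kappa_i^2<\infty$. Also $y_i\le p_i$, and $y_i\le w_i\to0$ for each $i$. The Cauchy–Schwarz inequality and dominated convergence therefore give
$$
\Big(\sum_Jy_i\kappa_i\Big)^2\le Y\sum_iy_i\kappa_i^2=o(W).
$$
So the masses at $v,v'$ change by $o(\sqrt W)$, and $A$ is a distribution for small $G$. Expanding to second order at these two letters, we get $D(A\|P^*)=D_J+o(W)$ and
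$$
H(A)=h-(1-\varepsilon)W_J+o(W),\qquad \sum_{j\in\{v,v'\}}p_j\log\frac{A(j)}{p_j}=Y+o(W). \tag{5.13}
$$
By Lemma 2.1, the model $\mathcal P=\{A\}\cup\{P^i\mid i\in J\}$ has centre $P^*$ and $R_{\min}=h$.

*Mixtures of two members.* Let $S\subseteq J$ have one or two elements. Let $\mu$ be the measure obtained from $A$ by raising the mass at each $l\in S$ from $a_l$ to $r_l$, and put $b=\sum_S(r_l-a_l)$. Since $(1+b)e^{-b}\le1$, the function $\kappa^S=b-\log\mu$ is a code. By (4.9), $b=O(\sqrt G)=o(W)$, uniformly in $S$.

Let $i\in S$. On the support of $P^i$, the measure $\mu$ differs from $P^*$ only at $i,v,v'$. At $v$ and $v'$, the distribution $P^i$ agrees with $P^*$. Hence, by (5.13) and uniformly in $i$ and $S$,
$$
\langle\kappa^S,P^i\rangle=h-m_i\lambda_i-Y+o(W)=h-W_J+o(W).
$$
For small $G$ this is less than $H(A)$. Taking $S=\{i,j\}$, we see that every mixture of $P^i$ and $P^j$ has entropy below $H(A)$. In particular, $H_{\max}=H(A)$.

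For $S=\{i\}$ we also have
$$
\langle\kappa^S,A\rangle=H(A)-a_i\log\frac{r_i}{a_i}+r_i-a_i=H(A)+G .
$$
So every mixture of $A$ and $P^i$ has entropy at most $H(A)+G$.

We have shown that $g_2\le G$, while
$$
\Gamma=h-H(A)\ge\big((1-\varepsilon)(1-3\varepsilon)-o(1)\big)W .
$$
As $\varepsilon$ was arbitrary, (ii) follows.

**Proof of (iii).** Here we exploit the entropy loss of [5, Section 8]. Let $\delta>0$ and $g>0$. For a large $N$, consider the model consisting of $P^*$ and
$$
P^i=(1-m_i)P^*+m_i1_i,\qquad m_i=\frac{\delta}{\kappa_i-h},\qquad i\ge N .
$$
Then $R(\kappa|\mathcal P)=h+\delta$. A mixture of two members has the form $(1-m)P^*+mQ$, where $m\le m_N$ and $Q$ is carried by two letters. Its entropy is at most $h+m\log2+\eta(m)+\eta(1-m)$. This is at most $h+g$ if $N$ is large. Since $H_{\max}\ge h$, we get $g_2\le g$ and $H_{\max}\le h+g$.

For $n\ge N$, mix the $P^i$ with $n<i\le2n$, using weights proportional to $1/m_i$. The result is $(1-m)P^*+mU$, where $U$ is uniform on $n$ letters and $\delta/\kappa_{2n}\le m\le m_n$. Its entropy is at least $(1-m)h+m\log n$. By (2.5) and monotonicity of $\kappa$, we have $\kappa_{2n}/\log n\to1$ along a subsequence. Hence $H_{\max}(\mathrm{co}\,\mathcal P)\ge h+\delta$.

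It follows that $\kappa$ is the minimum risk code and that $\Gamma\ge\delta-g$. As $\delta$ was arbitrary, (iii) is proved. □

**Remark.** The lower bounds in (i) and (ii) use finite models, whose convex hulls have no entropy loss. Part (iii) shows that the last term of (4.11) cannot be omitted for any hyperbolic centre. We have not determined the best constants in (i).

## 6 Approaching the value by mixing

Lemmas 4.1 and 4.2 suggest a procedure. Start with any $A\in\mathcal P$ and with $G=1$. In each round, form the test function $\tau$ of $A$ at level $G$, and ask for a member $P$ with $\langle\tau,P\rangle>H(A)$. If one is supplied, replace $A$ by the mixture (4.10). If none exists, halve $G$. Each round requires one exact linear query to the model and adds at most one component.

**Theorem 6.1 (rate of approach).** *Let $R_{\min}<\infty$, and assume that the centre has finite Rényi entropy $H_\beta(P^*)$ for some $\beta\in[\frac12,1)$. For $0<\varepsilon\le1$, the procedure reaches $H(A)\ge R_{\min}-\varepsilon$ within*
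$$
C_\beta\,e^{H_\beta(P^*)}\,\varepsilon^{-\beta/(1-\beta)}
$$
*rounds, where $C_\beta$ depends only on $\beta$. In particular, $O(n/\varepsilon)$ rounds suffice on an alphabet with $n$ letters.*

*Proof.* By Lemma 2.2, $R_{\min}=H(P^*)=:h$, so $H(A)\le h$ throughout. By Lemma A.1 (ii),
$$
W(P^*,G)\le KG^{1-\beta},\qquad K=c_\beta\sum p_i^\beta\ge1 .
$$
Call the rounds with $G=2^{-j}$ *phase $j$*. By Lemma 4.1, every round of this phase except the last raises $H(A)$ by at least $\log(1+2^{-j})\ge2^{-j-1}$. By Lemma 4.2, the phase ends with $h-H(A)\le K2^{-j(1-\beta)}$.

Thus phase $0$ has at most $1+2h$ rounds, and phase $j\ge1$ has at most $1+4K2^{j\beta}$ rounds. Sum these bounds up to the first $j$ with $K2^{-j(1-\beta)}\le\varepsilon$. For this $j$ we have $2^j\le2(K/\varepsilon)^{1/(1-\beta)}$. The total is therefore at most a constant multiple of
$$
h+K^{1/(1-\beta)}\varepsilon^{-\beta/(1-\beta)} .
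$$
Finally, $h\le H_\beta(P^*)$ and $(\sum p_i^\beta)^{1/(1-\beta)}=e^{H_\beta(P^*)}$. On $n$ letters, take $\beta=\frac12$ and use $H_{1/2}\le\log n$. □

The procedure belongs to the family of Frank and Wolfe [3], whose standard analysis requires a bounded curvature that entropy does not have. Krishnan, Lacoste-Julien and Sontag [7] contract the domain and obtain an error of order $k^{-1/2}$ after $k$ steps for objectives built from entropies. Hazan, Kakade, Singh and Van Soest [6] smooth the entropy and use $O(n\varepsilon^{-2}\log(\varepsilon^{-1}\log n))$ queries, which they allow to be inexact. On a fixed finite alphabet, cutting plane methods have a better dependence on $\varepsilon$ than Theorem 6.1. The point of the theorem is that it involves only the centre, and that for heavy tails its exponent cannot be improved.

**Theorem 6.2 (a limit for all mixing procedures).** *Let $P^*$ have finite entropy and infinite support, with $p_1\ge p_2\ge\cdots$. There is a model with centre $P^*$ such that*
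$$
R_{\min}-H_k\ \ge\ \sum_{i>2k}p_i\qquad\text{for all }k .
$$
*If $\gamma=\gamma(P^*)>0$, the right hand side is at least $k^{-(1-\gamma)/\gamma-o(1)}$ along a subsequence.*

*Proof.* Let $\kappa$ be adapted to $P^*$ and put $h=H(P^*)$. Let $\mathcal P$ consist of the distributions $P$ which are carried by at most two letters and have $\langle\kappa,P\rangle=h$. Put $c=\sum_jp_j(\kappa_j-h)^+$, which also equals $\sum_ip_i(h-\kappa_i)^+$ and is positive.

When $\kappa_i<h<\kappa_j<\infty$, give the member carried by $\{i,j\}$ the weight $p_ip_j(\kappa_j-\kappa_i)/c$. When $\kappa_i=h$, give $1_i$ the weight $p_i$. The resulting countable mixture is $P^*$. By Lemma 2.1, $P^*$ is the centre and $R_{\min}=h$.

A mixture $Q$ of $k$ members is carried by at most $2k$ letters. Hence
$$
h-H(Q)=D(Q\|P^*)\ge\sum_{i:\,q_i=0}p_i\ge\sum_{i>2k}p_i\ge2k\,p_{4k}.
$$
The last assertion follows from (2.5). □

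So for $\frac12\le\gamma<1$, the procedure achieves an error $O(k^{-s})$ with $k$ components for every $s<(1-\gamma)/\gamma$. No method achieves this for all models with the given centre when $s>(1-\gamma)/\gamma$. For $\gamma<\frac12$ we make no claim of optimality.

## 7 Zipf's law

The modulus of stability reflects the decay of the point probabilities of the centre.

**Corollary 7.1.** *Let $P^*$ have infinite support and $\gamma=\gamma(P^*)<1$. The supremum of the exponents $s$ for which $\Delta(P^*,g)=O(g^s)$ as $g\to0$ is $\min\{\frac12,1-\gamma\}$.*

*Proof.* Theorem 4.3 and Lemma A.1 (ii) give $\Delta=O(g^{1-\beta})$ for every $\beta\in[\frac12,1)$ with $\beta>\gamma$. The proof of Theorem 5.1 (i) gives $\Delta\ge c\sqrt g$. If $\gamma>\frac12$, then Theorem 5.1 (ii) applies, and
$$
W(P^*,p_n)\ge n\,w(p_n,p_n)\ge np_n\log(1+\sqrt2).
$$
By (2.5), $np_n=p_n^{1-\gamma+o(1)}$ along a subsequence. □

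For a power law the answer is explicit.

**Corollary 7.2.** *Let $p_i\sim Ci^{-a}$ with $a>1$. As $g\to0$, the modulus $\Delta(P^*,g)$ has order $\sqrt g$ if $a>2$, and*
$$
\Delta(P^*,g)\sim
\begin{cases}
\sqrt{Cg/2}\;\log(1/g), & a=2,\\[4pt]
C^{1/a}\,g^{1-1/a}\displaystyle\int_0^\infty w(y^{-a},1)\,dy, & 1<a<2 .
\end{cases}
$$

*Proof.* For $a>2$ use Theorem 5.1 (i). In the other cases $\Delta\sim W(P^*,g)=g\sum w(p_i/g,1)$, and any fixed number of letters is negligible.

For $1<a<2$, compare the sum with a Riemann sum of mesh $(g/C)^{1/a}$ for the function $w(y^{-a},1)$. This function is monotone, and it is integrable by Lemma A.1 (ii).

For $a=2$, fix a large $L$. By Lemma A.1 (ii), the letters with $p_i<Lg$ contribute $O(\sqrt g)$. For the other letters, $w(p_i,g)/\sqrt{2gp_i}$ is uniformly close to $1$ when $L$ is large. The sum of $\sqrt{p_i}$ over those letters is asymptotic to $\frac12\sqrt C\log(1/g)$. □

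The exponent $1-1/a$ tends to zero as one approaches Zipf's law, $a=1$. At that boundary we find distributions such as $p_i\propto1/(i\log^3i)$, $i\ge2$, which are hyperbolic and have finite entropy. For them no modulus exists.

Harremoës and Topsøe [5, Section 9] read hyperbolicity as the ability of a language to carry more information without a visible change in word frequencies. Theorem 5.1 adds a consequence for a learner who tries out sources two at a time. If the centre is not hyperbolic, small gains from all such trials guarantee that little remains to be gained. If it is hyperbolic, all the trials may yield arbitrarily little while the sources together yield arbitrarily much.

## A The function $w$

We have $\lambda(x)=-\log\int_0^1e^{-xs}\,ds$. So $\lambda$ is concave and increases from $0$ to $\infty$, with $\lambda'(0)=\frac12$. In particular $\lambda(x)\le x/2$. From $e^x\ge1+x$ we also get $\lambda(x)\le\log(1+x)$. By definition, $w$ is non-decreasing in each argument, concave and positively homogeneous, and $w(0,G)=w(q,0)=0$.

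**Lemma A.1.** *Let $G>0$.*

*(i) If $a\ge0$, $r>0$ and $d(a,r)=G$, then $q\log(r/q)+q-a\le w(q,G)$ for all $q\ge0$.*

*(ii) For $q>0$,*
$$
q\log\big(1+\sqrt{2G/q}\big)\le w(q,G)\le\min\big\{\sqrt{2Gq},\ q+q\log(1+G/q)\big\}.
$$
*For $\frac12\le\beta<1$ there is a constant $c_\beta\ge1$ such that $w(q,G)\le c_\beta q^\beta G^{1-\beta}$.*

*(iii) For $q>0$ there are numbers $\ell>0$ and $0<a<q<r=qe^\ell$ with*
$$
d(a,r)=G,\qquad w(q,G)=(q-a)+q\ell,\qquad q-a\le q\ell .
$$

*(iv) If $H(Q)<\infty$, then $W(Q,\cdot)$ is finite, concave, non-decreasing and continuous on $[0,\infty)$, and it vanishes at $0$. In particular, $W(Q,cG)\le cW(Q,G)$ for $c\ge1$.*

*Proof.* (i) The case $q=0$ is trivial. For $q>0$ and $x>0$, expanding the right hand side verifies that
$$
\frac Gx+q\lambda(x)-\Big(q\log\frac rq+q-a\Big)=\frac1x\,d\big(a,re^{-x}\big)+d\big(q,re^{-\lambda(x)}\big)\ \ge0 .
$$

(ii) For the lower bound, apply (i) with $a=q$ and $r=r(q,G)$, and note that $G=d(q,r)\le(r-q)^2/(2q)$. The first upper bound follows from $\lambda(x)\le x/2$. The second follows by taking $x=G/q$ and using $\lambda(x)\le\log(1+x)$. For the last assertion, use the first upper bound when $q\ge G$ and the second when $q<G$.

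(iii) The infimum defining $w$ is attained at some $x>0$, and there $G=qx^2\lambda'(x)$. Put
$$
\ell=\lambda(x),\qquad r=qe^\ell,\qquad a=re^{-x}=\frac{qx}{e^x-1}.
$$
Since $x\lambda'(x)=1-x/(e^x-1)$, we have $q-a=qx\lambda'(x)=G/x$. This gives the formula for $w$. Concavity of $\lambda$ gives $q-a\le q\ell$. Finally, $r-a=qx$, so $d(a,r)=-ax+qx=G$.

(iv) By (ii), $w(q_i,G)\le q_i(1+\log(1+G))+\eta(q_i)$, which is summable. Each term is continuous in $G$ on $[0,\infty)$, so dominated convergence gives continuity. The other properties are inherited from $w$. □
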